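\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\renewcommand\theenumi{\alph{enumi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}
\title{Pairwise Independence Determines the Asymptotic Delay of Coded Broadcast over Memoryless Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source uses random linear network coding to broadcast blocks of $k$ packets to $n$ users. The erasure channels are i.i.d.\ over time and have a common fixed erasure probability, but they may be dependent across users. We ask how much of the performance, as $n\to\infty$, is determined by the statistics of pairs of users. For any $k=k(n)\ge2$, we prove that the number of users who have not yet decoded is asymptotically Poisson whenever its mean and variance tend to the same finite positive limit. Hence, for $k\ge2$, pairwise independence, or pairwise correlations that are uniformly $o(1/\ln n)$, force the asymptotic delay distribution of mutually independent channels. This conclusion can fail for $k=1$, and it can fail for correlations of order $1/\ln n$. For channels with a common pairwise correlation $\rho\in[0,1)$ and $k\sim c\ln n$, we also find the exact interval of possible limiting throughputs.
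\end{abstract}

\section{Introduction}
Users who listen to the same transmitter share obstacles and interferers, so their packet losses are seldom independent. Yet the sharp results on random linear network coding (RLNC) for broadcast assume mutual independence. Under that assumption, Swapna, Eryilmaz and Shroff \cite{SES} showed that the throughput has a phase transition at the coding window size $k=\Theta(\ln n)$, and that the decoding delay has a Gumbel limit for $k=\omega(\ln n)$. For dependent memoryless channels, they showed that $k=\omega(\ln n)$ still achieves capacity. They noted that this condition is unnecessary under perfect correlation and suggested that it remains informative under weak correlation.

This raises a question. The correlation between two users can be measured, but the joint law of $n$ users has exponentially many parameters, and the delay is set by the single worst user. \emph{If all pairs look nearly independent, must the system behave like one with independent users?} In general, pairwise independence does not determine the law of a maximum. We show that here it does so asymptotically, provided that at least two packets are coded together.

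Throughout, the channels are i.i.d.\ over time and have the same fixed erasure probability $p\in(0,1)$. Our contributions are as follows.
\begin{itemize}
\item For $k\ge2$ and arbitrary dependence across users, we show that the number of users still waiting at a given time is asymptotically Poisson if its mean and variance have the same finite positive limit. Nothing is assumed about triples or larger groups.
\item We deduce that, for every scaling of $k\ge2$, correlations of at most $o(1/\ln n)$ leave the delay distribution asymptotically unchanged. If the correlations only tend to zero uniformly, dependence cannot make the delay asymptotically worse. Both statements fail for $k=1$ when $p=1/2$, and the rate $1/\ln n$ is sharp.
\item For a common correlation $\rho\in[0,1)$ and $k\sim c\ln n$, we determine the set of limiting throughputs and identify best and worst channels. For $k=o(\ln n)$ and correlations at most $\rho$, the largest limiting throughput is $\rho(1-p)/(p+\rho(1-p))$.
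\end{itemize}

Section~\ref{sec:related} reviews earlier work and presents the example behind the condition $k\ge2$. Section~\ref{sec:model} describes the model. Section~\ref{sec:delay} analyzes the delay, Section~\ref{sec:ext} treats non-vanishing correlations, and Section~\ref{sec:conc} concludes.

\section{Related Work and Motivating Example}\label{sec:related}
For independent users, Yang and Shroff \cite{YS} found the limiting throughput for $k\sim c\ln n$, and Xie and Weber \cite{XW} studied the delay in further detail. The Gumbel law in \cite{SES} rests on a theorem for independent triangular arrays \cite{ACH}.

The closest result for dependent variables comes from coding theory. Hao, Huang, Livshyts and Tikhomirov \cite{HHLT}, building on \cite{LM}, proved that the minimum distance of a random linear code is distributed almost like a minimum of independent binomials, when the rate stays away from $0$ and $1$. In our terms, this concerns one particular pairwise independent channel, with $k=\Theta(\ln n)$. They obtain a superpolynomially small error, whereas we give no rate. Their proof counts linearly dependent tuples of codewords, and a general channel offers no such structure. One step of our proof extends their observation that a combination of light codewords is rarely light.

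For Gaussian sequences, $1/\ln n$ is the classical correlation threshold for the Gumbel law \cite{Berman,MY}. High-dimensional central limit theorems transfer Gaussian results to sums, but they need more than $\ln^3n$ summands \cite{CCK}. They therefore do not reach the phase transition. The Chen--Stein method \cite{AGG} needs each event to be nearly independent of the whole collection of events outside its neighborhood, which pairwise information does not supply. The following example shows that the difficulty is real.

\begin{example}\label{ex:linear}
Label $n=2^m-1$ users by the nonzero vectors $v\in\mathbb F_2^m$. In each slot draw a uniform vector $a\in\mathbb F_2^m$, and erase the packet of user $v$ if $a\cdot v=0$. These channels are pairwise independent, with $p=1/2$. Let $k=1$. Any $m-1$ homogeneous equations have a nonzero solution, so the broadcast never ends within $m-1$ slots. With mutually independent channels, it does so with probability $(1-2^{-(m-1)})^n\to e^{-2}$.
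\end{example}

We will see that this discrepancy disappears at $k=2$, for this channel and for every other pairwise independent one.

\section{System Model}\label{sec:model}
Let $q=1-p$. We set $C_i[t]=1$ if user $i$ receives the packet sent in slot $t$, and $C_i[t]=0$ otherwise.

\begin{definition}[Dependent Erasure Channels]
The vectors $\mathbf C[t]\in\{0,1\}^n$, $t\ge1$, are i.i.d.\ with a law $\mu=\mu_n$ such that $\mu(C_i=0)=p$ for every $i$. We write $\xi_i=(C_i-q)/\sqrt{pq}$ and $\rho_{ij}=\E[\xi_i\xi_j]$.
\end{definition}

As in \cite{SES}, the field is taken to be large, so a user decodes on receiving $k$ coded packets. The next block starts when all users have decoded. Let $S_i(t)=\sum_{\tau\le t}C_i[\tau]$.

\begin{definition}[Decoding Delay and Throughput]
The decoding delay is $U=\min\{t:\min_iS_i(t)\ge k\}$, and the throughput is $\eta(n,k)=k/\E[U]$. We write $U^\circ$ for the delay of mutually independent channels with the same $n$, $k$ and $p$.
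\end{definition}

\begin{definition}[Stragglers]
The set of stragglers at time $t$ is $V(t)=\{i:S_i(t)<k\}$, and $N(t)=|V(t)|$.
\end{definition}

Thus $\{U\le t\}=\{N(t)=0\}$. For every $\mu$ we have $\E[N(t)]=n\pi(t)$, where $\pi(t)=P(\Bin(t,q)<k)$. The variance of $N(t)$ depends on $\mu$ only through the $\rho_{ij}$. We write $z^+$ and $z^-$ for the positive and negative parts of $z$.

\section{Analysis of Decoding Delay for Dependent Erasure Channels}\label{sec:delay}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $k=k(n)\ge2$ and $t=t(n)$ satisfy $\E[N(t)]\to\lambda\in(0,\infty)$.
\begin{enumerate}
\item If $\limsup_n\var[N(t)]\le\lambda$, then $N(t)$ converges in distribution to a Poisson variable of mean $\lambda$.
\item If $\max_{i\ne j}|\rho_{ij}|\to0$, then every subsequential limit law of $N(t)$ is a mixture of Poisson laws, and $\liminf_nP(U\le t)\ge e^{-\lambda}$.
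\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:delay}
Let $k=k(n)\ge2$ be arbitrary.
\begin{enumerate}
\item If $\max_{i\ne j}\rho_{ij}^+=o(1/\ln n)$, then $\sup_t|P(U\le t)-P(U^\circ\le t)|\to0$.
\item If $\max_{i\ne j}|\rho_{ij}|\to0$, then $P(U\le t)\ge P(U^\circ\le t)-o(1)$ uniformly in $t$.
\item If the channels are pairwise independent and $\sigma=1+\sqrt{k/\ln n}$, then
\[
\E[U]=\E[U^\circ]+o(\sigma),\qquad \var[U]=\var[U^\circ]+o(\sigma^2).
\]
\end{enumerate}
\end{corollary}

To prove the theorem, we look at the system shortly before time $t$. Only a bounded number of users then have an appreciable chance of being stragglers at time $t$. We show that the channels of these randomly selected users are nearly pairwise independent, and then that their outcomes are nearly \emph{mutually} independent. The remaining slots act as an independent thinning, which is a classical source of mixed Poisson limits \cite{Kal}.

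\subsection{Distribution of the Number of Stragglers}
In this subsection we assume hypothesis (a) or (b) of Theorem~\ref{thm:main}, and we write $N=N(t)$ and $\pi=\pi(t)$. Put
\[
x_n=(k-1)/t,\qquad d=q-x_n.
\]
Since $p^t\le\pi\to0$, we have $t\to\infty$, and the central limit theorem (CLT) gives $d\sqrt t\to\infty$. We may pass to subsequences freely, so assume $x_n\to x\in[0,q]$. For $1\le j\le k-1$,
\begin{equation}\label{eq:ratio}
\frac{P(S_1(t)=j-1)}{P(S_1(t)=j)}=\frac{jp}{(t-j+1)q}\le\frac{x_np}{(1-x_n)q}\le1-d.
\end{equation}

Fix $L\ge1$. Let $s=\lceil L/d^2\rceil$ if $x=q$, and let $s$ be the constant $\lceil2L/(q-x)^2\rceil$ if $x<q$. For large $n$ we have $s\le t$ and $L\le sd^2=O(1)$. Let $\F$ be the $\sigma$-field of the first $t-s$ slots, and define
\[
I_i=\mathbf 1\{i\in V(t)\},\qquad M_i=\E[I_i|\F],\qquad\Lambda=\sum_iM_i,\qquad e_L=\frac{5\lambda}{\sqrt L}.
\]
For $a>0$, we call the members of $\A_a=\{i:M_i\ge a\}$ \emph{contenders}. Their expected number is at most $n\pi/a$.

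\begin{lemma}\label{lem:single}
For each $L$,
\[
\limsup_nn\E[M_1^2]\le e_L,\qquad\lim_{a\to0}\limsup_nn\E[M_1;M_1<a]=0.
\]
\end{lemma}
\begin{IEEEproof}
Condition on $I_1=1$. By (\ref{eq:ratio}), $D=k-1-S_1(t)\ge0$ has mean at most $1/d$. Given $D$, the number $H$ of receptions in the last $s$ slots is hypergeometric, with mean $s(x_n-D/t)$ and variance at most $s/4$. So $K=D+H=k-1-S_1(t-s)$ satisfies
\begin{equation}\label{eq:slack}
\E\big[\,|K-sx_n|\;\big|\;I_1=1\big]\le1/d+\sqrt s/2\le2\sqrt s.
\end{equation}
Now $M_1$ is the distribution function of $\Bin(s,q)$ evaluated at $K$. By (\ref{eq:slack}), the event $K>sq-sd/2$ has conditional probability at most $4/\sqrt L$. Outside it, Chebyshev's inequality gives $M_1\le1/L$. Hence $\E[M_1^2]=\pi\E[M_1|I_1=1]\le5\pi/\sqrt L$.

Next, $\E[M_1;M_1<a]=\pi P(M_1<a|I_1=1)$. If $x<q$, this vanishes for $a\le p^s$. If $x=q$, then $s\to\infty$, and $(K-sq)/\sqrt s$ is conditionally tight by (\ref{eq:slack}). The CLT gives the second claim.
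\end{IEEEproof}

The next lemma extracts what we need from the variance condition.

\begin{lemma}\label{lem:pairs}
Fix $L\ge1$ and $a,\delta>0$. With probability tending to one, neither $V(t)$ nor $\A_a$ contains two users with $|\rho_{ij}|>\delta$. Under hypothesis (a), we also have $\limsup_n\var[\Lambda]\le e_L$.
\end{lemma}
\begin{IEEEproof}
Under (b) there is nothing to prove. Assume (a), so that $\E[N(N-1)]\le\lambda^2+o(1)$.

Expand functions $f,g$ of one user's channel sequence in the orthonormal basis $\prod_{\tau\in T}\xi[\tau]$, indexed by sets $T$ of slots. Then
\begin{equation}\label{eq:fourier}
\E[f(C_i)g(C_j)]=\sum_T\hat f(T)\hat g(T)\rho_{ij}^{|T|}.
\end{equation}
The covariance is thus at most $|\rho_{ij}|\,\|f\|_2\|g\|_2$ in absolute value. If $f$ and $g$ are nonincreasing, it is zero or has the sign of $\rho_{ij}$. Indeed, the derivative of (\ref{eq:fourier}) in $\rho_{ij}$ is a sum of expected products of discrete derivatives of $f$ and $g$, and so is nonnegative.

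Let $Z_i=s^{-1/2}\sum_{t-s<\tau\le t}\xi_i[\tau]$ and $b_i=-\E[Z_iI_i|\F]\ge0$. If $\rho_{ij}\ge0$, all terms in the expansion of $\E[I_iI_j]$ are nonnegative. Keeping the sets $T$ that contain exactly one of the last $s$ slots, and using the symmetry between these slots, we get
\begin{equation}\label{eq:level}
\rho_{ij}\E[b_ib_j]\le\E[I_iI_j].
\end{equation}
Let $\beta(a)$ be the infimum of $\E[-Z|Z\le z]$ over all standardized $\Bin(s',q)$ variables $Z$, $s'\ge1$, and all $z$ with $0<P(Z\le z)\le a$. As $a\to0$, this constraint forces $s'\to\infty$ and then $z\to-\infty$. So $\beta(a)\to\infty$. By definition, $b_i\ge\beta(a)M_i$ whenever $M_i\le a$.

{\it Negative correlations:} Inequality (\ref{eq:level}) also holds with $s$ replaced by $t$, in which case $b_i$ is a constant of at least $\beta(\pi)\pi$. Summing over pairs gives $\sum_{i\ne j}\rho_{ij}^+=o(n^2)$. Since $\sum_{i,j}\rho_{ij}\ge0$, it follows that
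\begin{equation}\label{eq:neg}
\sum_{i\ne j}\rho_{ij}^-=o(n^2).
\end{equation}
So only $o(n^2)$ pairs have $\rho_{ij}<-\delta$. Each of them has $\E[I_iI_j]\le\pi^2$ and $\E[M_iM_j]\le\pi^2$. The expected number of such pairs in $V(t)$ or in $\A_a$ therefore tends to zero.

{\it Variance of $\Lambda$:} Let $\gamma_{ij}$ be the covariance of $I_i$ and $I_j$ given $\F$. It can be negative only if $\rho_{ij}<0$. It satisfies $\gamma_{ij}^-\le M_iM_j$ and $|\gamma_{ij}|\le|\rho_{ij}|\sqrt{M_iM_j}$. Hence, for any $a'>0$,
\[
\gamma_{ij}^-\le\frac{\rho_{ij}^-}{a'}M_iM_j+\min(M_i,a')M_j+M_i\min(M_j,a').
\]
Each product on the right consists of nonincreasing functions of $C_i$ and of $C_j$. Summing over the negatively correlated pairs gives
\[
\E\sum_{i\ne j}\gamma_{ij}^-\le\frac{\pi^2}{a'}\sum_{i\ne j}\rho_{ij}^-+2n\pi\Big(n\E[M_1;M_1<\sqrt{a'}]+n\pi\sqrt{a'}\Big).
\]
Let $n\to\infty$ and then $a'\to0$. By (\ref{eq:neg}) and Lemma~\ref{lem:single}, the left side tends to zero. The identity
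\[
\var[N]=\var[\Lambda]+n\pi-n\E[M_1^2]+\E\sum_{i\ne j}\gamma_{ij}
\]
and hypothesis (a) now yield
\begin{equation}\label{eq:budget}
\var[\Lambda]+\E\sum_{i\ne j}\gamma_{ij}^+\le e_L+o(1).
\end{equation}

{\it Positive correlations:} We have $P(\max_iM_i>a')\le e_L/a'^2+o(1)$. Outside this event, $\E[I_iI_j|\F]\le\gamma_{ij}^++b_ib_j/\beta(a')^2$. By (\ref{eq:level}) and (\ref{eq:budget}),
\[
\limsup_nP\big(V(t)\text{ contains a pair with }\rho_{ij}>\delta\big)\le\frac{e_L}{a'^2}+e_L+\frac{\lambda^2}{\delta\beta(a')^2}.
\]
The left side depends on neither $L$ nor $a'$. Letting $L\to\infty$ and then $a'\to0$ shows that it is zero. Finally, two positively correlated contenders both belong to $V(t)$ with conditional probability at least $a^2$. The claim for $\A_a$ follows.
\end{IEEEproof}

We now come to the only place where $k\ge2$ is used. For $j\in V(t)$, let
\[
\phi_j=\mu\big(C_j=1,\ C_i=0\text{ for all }i\in V(t)\setminus\{j\}\big).
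\]
When $x=0$, a typical straggler has received at least one packet, and did so while all the other stragglers were erased. The next lemma shows that this pattern, having occurred, cannot be very unlikely.

\begin{lemma}\label{lem:alone}
If $x=0$, then $\lim_{\epsilon\to0}\limsup_nP(\phi_j<\epsilon\text{ for some }j\in V(t))=0$.
\end{lemma}
\begin{IEEEproof}
Put $\delta_0=pq/2$. There is $c_0=c_0(p)>0$ such that, if $|\rho_{ij}|\le\delta_0$, each value of $C_i$ has probability at least $c_0$ given either value of $C_j$.

Let $\mathcal E$ be the event that $N\le K_1$, every straggler has exactly $k-1$ packets, and all pairs of stragglers have $|\rho_{ij}|\le\delta_0$. By (\ref{eq:ratio}) and Lemma~\ref{lem:pairs}, $\limsup_nP(\mathcal E^c)\le\lambda/K_1$ and $nP(S_1(t)=k-1)\to\lambda$.

Define a law $Q$ by choosing $j$ uniformly and conditioning on
\[
S_j(t)=k-1,\qquad C_j[t-1]=0,\qquad C_j[t]=1.
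\]
This is possible because $k\ge2$. Given the first condition, the other two do not affect events that are invariant under permutations of the slots. Hence
\begin{equation}\label{eq:palm}
P(\mathcal E,\ \phi_j<\epsilon\text{ for some }j\in V(t))\le n\pi\,Q(\mathcal E,\ \phi_j<\epsilon).
\end{equation}
Under $Q$ and given $j$, the last two slots are independent of each other and of the past, with laws $\mu(\cdot|C_j=0)$ and $\mu(\cdot|C_j=1)$. Let
\[
W=\{i\ne j:|\rho_{ij}|\le\delta_0,\ S_i(t-2)<k\}.
\]

First, we claim that
\begin{equation}\label{eq:tight}
\lim_{K_2\to\infty}\limsup_nQ(\mathcal E,\ |W|>K_2)=0.
\end{equation}
Any member of $W$ who is erased in both of the last two slots is a straggler. Under (a), this gives
\[
c_0^2\,\E_Q|W|\le\E_Q[N-1]\le\frac{\E[N(N-1)]}{nP(S_1(t)=k-1)}=O(1).
\]
Under (b), take the first $K_2$ members of $W$. In two unconditioned slots, the number of them who are erased twice has mean $p^2K_2$ and variance at most $K_2+o(1)$. For large $K_2$, it is at most $K_1$ with probability $O(1/K_2)$. Conditioning on user $j$ multiplies this probability by at most $1/(pq)$. So (\ref{eq:tight}) holds in both cases.

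Second, let $\mathcal B$ be the event that $|W|\le K_2$ and some $i\in W$ has $S_i(t-2)\le k-2$. Let
\[
V'=\{i\in V(t)\setminus\{j\}:|\rho_{ij}|\le\delta_0\}\subseteq W.
\]
Given $\mathcal B$, with probability at least $c_0^2$ the first such user $i$ receives in slot $t-1$ and is erased in slot $t$. Then $|V'|\le K_2$, and a member of $V'$ receives in slot $t-1$. But $V'$ is invariant under permutations of the slots, and its members receive in at most $|V'|(k-1)$ slots. The $t-k+1$ slots in which $j$ is erased are exchangeable. Therefore
\[
c_0^2\,Q(\mathcal B)\le\frac{K_2(k-1)}{t-k+1}\to0.
\]

Finally, suppose that $\mathcal E$ holds, $|W|\le K_2$, and $\mathcal B$ fails. Every straggler other than $j$ then lies in $W$ and is erased in slot $t$. If also $\phi_j<\epsilon$, then $\mathbf C[t]$ belongs to a set
\[
\{C_j=1,\ C_i=0\text{ for all }i\in W'\},\qquad W'\subseteq W,
\]
of $\mu$-measure less than $\epsilon$. Given the first $t-2$ slots, a union bound over $W'$ shows that this has probability at most $2^{K_2}\epsilon/q$. To finish, use (\ref{eq:palm}) and let $n\to\infty$, $\epsilon\to0$, $K_2\to\infty$ and $K_1\to\infty$, in that order.
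\end{IEEEproof}

We can now pass from pairwise to mutual independence.

\begin{lemma}\label{lem:joint}
Fix $L$ and $a$. The total variation distance between the conditional law of $(I_i)_{i\in\A_a}$ given $\F$ and the product of its marginals tends to zero in probability.
\end{lemma}
\begin{IEEEproof}
{\it The case $x=q$:} Here $s\to\infty$. Consider any fixed number of users whose pairwise correlations tend to zero. By the multivariate CLT for triangular arrays, the joint distribution function of their $Z_i$ converges uniformly to that of independent standard normals. Given $\F$, each $I_i$ is a threshold function of $Z_i$. The claim follows from Lemma~\ref{lem:pairs} and the tightness of $|\A_a|$.

{\it Limit populations for $x<q$:} Now $s$ is constant and $\A_a\subseteq V(t-s)$. It suffices to show that the one-slot law of the users in $V(t-s)$ approaches a product law.

A \emph{population} consists of a finite list of users, the joint law $\nu$ of their channels in one slot, and the number of packets that each still needs. The last numbers take values in the compactification $\{1,2,\dots,\infty\}$, so the populations of a given size form a compact space. Running one slot, and removing the users who finish, is a weakly continuous Markov kernel.

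For fixed $h\ge0$, the set $V(t-h)$, listed in index order, is a random population. Its expected size is $n\pi(t-h)\le n\pi p^{-h}$, so it is tight. Along a subsequence, it converges in distribution to a population $G_h$ for every $h$. These limits have three properties.
\begin{itemize}
\item $\E|G_h|\le\lambda p^{-h}$, by Fatou's lemma.
\item For every $\ell$, we can realize $G_h$ by running $\ell$ slots on $G_{h+\ell}$, by continuity of the kernel.
\item Almost surely, the channels in $G_h$ are pairwise independent. This follows from Lemma~\ref{lem:pairs}, applied with $L$ so large that $s\ge h$ and with $a=p^s$, for then $V(t-h)\subseteq\A_a$.
\end{itemize}
We must show that the channels in each $G_h$ are almost surely mutually independent.

Call a minimal dependent set of users a \emph{circuit}. A circuit has size $r\ge3$. Its proper subsets are independent, so its law has density $1+\kappa\xi_1\cdots\xi_r$ relative to the product law, where $\kappa=\E_\nu[\xi_1\cdots\xi_r]\ne0$. Call it a \emph{$\delta$-circuit} if $|\kappa|\ge\delta$. The $\xi_i$ are orthonormal in $L^2(\nu)$, and a product of $r-1$ independent ones has norm one. By Bessel's inequality,
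\begin{equation}\label{eq:bessel}
\text{any $r-1$ users lie in at most $\delta^{-2}$ $\delta$-circuits of size $r$.}
\end{equation}
It suffices to exclude $\delta$-circuits of size $r$ from $G_h$, for fixed $h$, $r$ and $\delta$.

{\it The case $0<x<q$:} Put $\zeta_i=1-C_i/q$ and $u=1-x/q\in(0,1)$. Choose $\epsilon>0$ with $(u+\epsilon)^2<u-\epsilon$, so that $[u-\epsilon,u+\epsilon]\subset(0,1)$. Run $\ell$ slots on $G_{h+\ell}$, and let $\bar\zeta_i$ be the average of $\zeta_i$ over them. Call a user \emph{regular} if it survives into $G_h$ and $|\bar\zeta_i-u|\le\epsilon$.

For finite $n$, condition on $i\in V(t-h)$. Then $S_i(t-h)/(t-h)\to x$ in probability, by (\ref{eq:ratio}) at time $t-h$. So the number of receptions in the $\ell$ slots ending at $t-h$ converges in law to $\Bin(\ell,x)$. By Chebyshev's inequality and Fatou's lemma, the expected number of irregular users in $G_h$ is $O(1/\ell)$.

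Now fix a circuit $\{1,\dots,r\}$ in $G_{h+\ell}$. The form of its density gives
\[
\E_\nu[\zeta_r|C_1,\dots,C_{r-1}]=\alpha\,\zeta_1\cdots\zeta_{r-1}
\]
for a constant $\alpha$. Evaluating at $C_1=\dots=C_{r-1}=0$ shows that $-p/q\le\alpha\le1$. Condition on reception counts that make users $1,\dots,r-1$ regular. Their channel sequences are then independent uniform arrangements of these counts. The conditional mean of $\bar\zeta_r$ is therefore
\[
\alpha\,\bar\zeta_1\cdots\bar\zeta_{r-1}\le(u+\epsilon)^2<u-\epsilon.
\]
For distinct slots $\tau,\tau'$, the conditional mean of $\zeta_r[\tau]\zeta_r[\tau']$ is $\alpha^2\prod_{i<r}(\bar\zeta_i^2+O(1/\ell))$. Hence $\bar\zeta_r$ has conditional variance $O(1/\ell)$, and user $r$ is regular with conditional probability $O(1/\ell)$. The constants do not depend on the circuit.

Let $w_i$ be the survival probability of user $i$ given $G_{h+\ell}$, so that $\E\sum_iw_i\le\lambda p^{-h}$. By (\ref{eq:bessel}), the conditional expected number of $\delta$-circuits made of $r$ regular users is at most
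\[
\delta^{-2}\Big(\sum_iw_i\Big)^{r-1}O(1/\ell).
\]
This tends to zero in probability as $\ell\to\infty$. Thus $G_h$ almost surely has no circuit.

{\it The case $x=0$:} By (\ref{eq:ratio}) at time $t-h$, every user in every $G_h$ needs exactly one more packet. So a user survives a slot precisely when it is erased. All members of a circuit of size $r$ are erased together with probability at most $p^{r-1}$.

Consider the $\delta$-circuits of size $r$ for which this probability is at most $(1-\delta)p^{r-1}$. By (\ref{eq:bessel}), the conditional expected number of them that survive from $G_{h+\ell}$ into $G_h$ is at most
\[
\delta^{-2}\big(|G_{h+\ell}|\,p^\ell\big)^{r-1}(1-\delta)^\ell.
\]
This tends to zero in probability as $\ell\to\infty$. Since $\delta$ is arbitrary, almost surely every circuit of size $r$ in $G_h$ is erased entirely with probability exactly $p^{r-1}$.

In such a circuit, one member cannot receive while all the others are erased. The circuit also survives into $G_0$ with probability $p^{(r-1)h}>0$. However, Lemma~\ref{lem:alone} and the portmanteau theorem show that almost surely each user of $G_0$ has positive probability of being the only one to receive. Hence $G_h$ almost surely has no circuit.
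\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Le Cam's inequality \cite{LeCam} states that a sum of independent Bernoulli variables with means $M_i$ is within total variation distance $\sum_iM_i^2$ of the Poisson law with the same mean. By Lemma~\ref{lem:joint}, we may apply it to the contenders, given $\F$, with an additional expected error $o(1)$. The remaining users contribute $n\E[M_1;M_1<a]$ to each of $\E[N]$ and $\E[\Lambda]$. Letting $n\to\infty$ and then $a\to0$, Lemma~\ref{lem:single} gives
\begin{equation}\label{eq:cox}
\limsup_nd_{TV}\big(N,\operatorname{Poi}(\Lambda)\big)\le e_L,
\end{equation}
where $\operatorname{Poi}(\Lambda)$ is the mixed Poisson law with random mean $\Lambda$.

{\it Proof of $(a)$:} Lemma~\ref{lem:pairs} gives $\limsup_n\E|\Lambda-\lambda|\le\sqrt{e_L}$. Let $L\to\infty$ in (\ref{eq:cox}).

{\it Proof of $(b)$:} The mixed Poisson laws with mean at most $\lambda+1$ form a weakly compact set. By (\ref{eq:cox}), every limit law of $N$ belongs to it. Also, Jensen's inequality gives $\E[e^{-\Lambda}]\ge e^{-n\pi}$, so $\liminf_nP(N=0)\ge e^{-\lambda}-e_L$ for every $L$.
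\end{IEEEproof}

\subsection{Distribution, Mean and Variance of Decoding Delay}
\begin{IEEEproof}[Proof of Corollary~\ref{cor:delay}]
For (a) and (b), it suffices to consider sequences $t(n)$ along which $n\pi(t)\to\lambda\in[0,\infty]$. Then $P(U^\circ\le t)\to e^{-\lambda}$. If $\lambda=0$, the union bound gives $P(U\le t)\to1$. So assume $\lambda>0$.

{\it Proof of $(a)$:} We use hypercontractivity for biased bits \cite[Ch.~10]{OD} in the following form. If $0<\epsilon<1$ and $0\le\rho_{ij}\le\epsilon\min(p,q)$, then $\E[f(C_i)f(C_j)]\le\|f\|_{1+\epsilon}^2$ for every $f$. Thus $\E[I_iI_j]\le\pi^{2-2\epsilon}$ with $\epsilon=o(1/\ln n)$, where $\pi=\pi(t)$. Negatively correlated pairs satisfy $\E[I_iI_j]\le\pi^2$. Since $\pi=\Omega(1/n)$,
\[
\var[N(t)]\le n\pi+(n\pi)^2(\pi^{-2\epsilon}-1)=n\pi+o\big((n\pi)^2\big).
\]
Apply Theorem~\ref{thm:main}(a) if $\lambda<\infty$, and Chebyshev's inequality if $\lambda=\infty$.

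{\it Proof of $(b)$:} This is Theorem~\ref{thm:main}(b) if $\lambda<\infty$, and is trivial otherwise.

{\it Proof of $(c)$:} The delay $Y$ of one user is negative binomial, so $\pi(t)=P(Y>t)$ is log-concave. Let
\[
t_0=\max\{t:\pi(t)\ge1/2\},\qquad t_1=\min\{t:\pi(t)\le1/n\}.
\]
By the inequalities of Chebyshev and Hoeffding, both equal $k/q+O(\sigma\ln n)$. Log-concavity then gives a constant $c_1=c_1(p)>0$ such that
\[
n\pi(t)\le e^{-c_1(t-t_1)/\sigma}\quad(t\ge t_1),\qquad
n\pi(t)\ge e^{c_1(t_1-1-t)/\sigma}\quad(t_0\le t<t_1).
\]
We have $P(U>t)\le n\pi(t)$. By pairwise independence and Chebyshev's inequality, we also have $P(U\le t)\le(1-\pi(t))/(n\pi(t))$. For $t<t_0$, this last bound is at most $2P(Y\le t)/n$. Therefore
\[
\E|U-t_1|^3\le O(\sigma^3)+\frac2n\E|Y-t_1|^3=O(\sigma^3).
\]
The same holds for $U^\circ$. Together with (a), these bounds show that the first two moments of $(U-t_1)/\sigma$ and $(U^\circ-t_1)/\sigma$ differ by $o(1)$.
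\end{IEEEproof}

In particular, the Gumbel law for $k=\omega(\ln n)$ in \cite{SES} holds for all pairwise independent memoryless channels. For $2\le k=O(\ln n)$, such channels have the mean delay of independent channels to within $o(1)$ slots.

Example~\ref{ex:linear} shows that Theorem~\ref{thm:main} and parts (a) and (b) of Corollary~\ref{cor:delay} fail for $k=1$. The rate in Corollary~\ref{cor:delay}(a) is also sharp. In each slot, let all channels coincide with probability $\rho=b/\ln n$, where $b>0$ is fixed, and let them be independent otherwise. If $k(n)$ grows fast enough, the CLT reduces the standardized delay to $\sqrt\rho\,X_0+\sqrt{1-\rho}\max_{1\le i\le n}X_i$, with independent standard normals $X_i$. As in \cite{MY}, its limit on the Gumbel scale is a Gumbel variable plus the independent term $\sqrt{2b}\,X_0-b$.

\section{Extension to Non-Vanishing Correlations}\label{sec:ext}
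When the correlations do not vanish, pairwise statistics need not determine even the throughput. We now find how much freedom remains. Fix $\rho\in[0,1)$, and put
\[
p_+=p+\rho q,\qquad q_-=q+\rho p,\qquad g=\rho q/p_+.
\]
The following two channels have erasure probability $p$ and $\rho_{ij}=\rho$ for all $i\ne j$.
\begin{itemize}
\item {\it Common success:} with probability $g$, all users receive. Otherwise they are erased independently with probability $p_+$.
\item {\it Common outage:} with probability $1-q/q_-$, all users are erased. Otherwise they receive independently with probability $q_-$.
\end{itemize}
For $\theta\ge0$ and $c>0$, define
\begin{align*}
\psi_+(\theta)&=g\theta-(1-g)\ln\big(p_++(1-p_+)e^{-\theta}\big),\\
\psi_-(\theta)&=-\frac q{q_-}\ln\big(1-q_-+q_-e^{-\theta}\big),\qquad
R_\pm(c)=\sup_{\theta>0}\frac{\psi_\pm(\theta)}{\theta+1/c}.
\end{align*}
The functions $R_\pm$ are continuous and at most $q$.

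\begin{theorem}\label{thm:rate}
Let $k=k(n)\ge1$.
\begin{enumerate}
\item If $\rho_{ij}\ge\rho$ for all $i\ne j$, then $\eta(n,k)\ge R_-(k/\ln n)$ for every $n\ge2$. The bound for $\rho=0$ holds under arbitrary dependence.
\item Suppose $\max_{i\ne j}\rho_{ij}\le\rho+o(1)$. If $k/\ln n\to c\in(0,\infty)$, then $\limsup_n\eta(n,k)\le R_+(c)$. If $k=o(\ln n)$, then $\limsup_n\eta(n,k)\le g$. Common success attains both bounds.
\item If $k/\ln n\to c\in(0,\infty)$, the limiting throughputs of channels with $\rho_{ij}=\rho$ for all $i\ne j$ form exactly the interval $[R_-(c),R_+(c)]$. Common outage attains the lower end.
\end{enumerate}
\end{theorem}

For $\rho=0$, both $R_+$ and $R_-$ reduce to the memoryless formula of \cite{YS}, where (a) is also proved for independent users. That formula therefore remains valid whenever $\max_{i\ne j}\rho_{ij}^+\to0$. A small fixed correlation can nevertheless matter greatly. For $p=\rho=0.1$ and $k=o(\ln n)$, the limiting throughput can be as large as $g=9/19$, whereas it is zero for independent users.

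We need an extremal inequality of the classical Markov--Krein type \cite{KS}.

\begin{lemma}\label{lem:moment}
Let $\Theta\in[0,1]$ be a random variable with mean $p$, and let $f(y)=\ln(y+(1-y)e^{-\theta})$. If $\var[\Theta]\le\rho pq$, then $-\E f(\Theta)\le\psi_+(\theta)$. If $\var[\Theta]\ge\rho pq$, then $-\E f(\Theta)\ge\psi_-(\theta)$.
\end{lemma}
\begin{IEEEproof}
We have $f''\le0\le f'''$. Let $P_2$ be the quadratic that agrees with $f$ at $0$ and is tangent to it at $p_+$. Then $P_2$ is concave, and $f-P_2$ is a nonnegative multiple of $y(y-p_+)^2$ at each $y\in[0,1]$. Let $\Theta_+\in\{0,p_+\}$ have mean $p$, and hence variance $\rho pq$. If $\var[\Theta]\le\rho pq$, then
\[
\E f(\Theta)\ge\E P_2(\Theta)\ge\E P_2(\Theta_+)=-\psi_+(\theta).
\]
For the second claim, use the quadratic that agrees with $f$ at $1$ and is tangent to it at $1-q_-$. It is concave and lies above $f$, so both inequalities reverse.
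\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rate}]
{\it Proof of $(a)$:} Let $\Phi(t)=\sum_ie^{-\theta S_i(t)}$ and $w_i=e^{-\theta S_i(t)}/\Phi(t)$. Then
\begin{equation}\label{eq:step}
\ln\frac{\Phi(t+1)}{\Phi(t)}=f(\Theta),\qquad\Theta=\sum_iw_i(1-C_i[t+1]).
\end{equation}
Given the past, $\Theta$ has mean $p$ and variance $pq\sum_{i,j}w_iw_j\rho_{ij}\ge\rho pq$. For $\rho=0$, this inequality needs no assumption. By Lemma~\ref{lem:moment}, $\ln\Phi(t)+t\psi_-(\theta)$ is a supermartingale with bounded increments. Since $\E[U]<\infty$ and $\Phi(U)\ge e^{-\theta k}$, optional stopping gives $\psi_-(\theta)\E[U]\le\theta k+\ln n$.

{\it Proof of $(b)$:} We follow a shrinking set of users with few packets. Let $k/\ln n\to c>0$, and fix $\epsilon\in(0,1)$. A \emph{round} starts from a set of $m$ users and a parameter $\theta\in[0,1/(\epsilon c)]$. We observe $\ell$ slots and split the set according to the number $y$ of packets received in them. We retain the class whose size $m'$ maximizes $m'e^{-\theta y}$, and put $h=\ln(m/m')\ge0$. With $\Phi$ restricted to this set and these slots,
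\[
h+\theta y\le\ln(\ell+1)-\ln\frac{\Phi(\ell)}{\Phi(0)}\le\ln(\ell+1)+\theta\ell.
\]
During the round, all weights in (\ref{eq:step}) are at most $e^{\theta\ell}/m$. So the conditional variance of $\Theta$ is at most $pq(\rho+o(1)+e^{\theta\ell}/m)$. The function $\psi_+$ is jointly continuous in $\rho$ and $\theta$. By Lemma~\ref{lem:moment}, we can fix $\ell$ and then $m_0$ so that, for large $n$, all $m\ge m_0$ and all allowed $\theta$,
\begin{equation}\label{eq:round}
\E[h+\theta y]\le\ell\big(\psi_+(\theta)+\epsilon/c\big).
\end{equation}

We control the totals of $h$ and $y$ together by Blackwell's approachability method \cite{Bla}. Start with all $n$ users, and let $R=R_+(c)+2\epsilon$. Starting from zero, let two counters increase in each round by
\[
\Delta A=ch-R\ell,\qquad\Delta B=y+\epsilon ch-R\ell.
\]
Before a round, put $v=c(A^++\epsilon B^+)$ and choose $\theta=B^+/v$, or $\theta=0$ if $v=0$. Then
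\[
A^+\Delta A+B^+\Delta B=v(h+\theta y)-R\ell(A^++B^+).
\]
This has nonpositive conditional mean by (\ref{eq:round}), because
\[
v\big(\psi_+(\theta)+\epsilon/c\big)\le R_+(c)(B^++v/c)+\epsilon v/c\le R(A^++B^+).
\]
The increments are bounded, so $(A^+)^2+(B^+)^2$ grows in expectation by $O(1)$ per round.

Run $J=\lfloor(1-\epsilon)c\ln n/(R\ell)\rfloor$ rounds, stopping early if fewer than $m_0$ users remain. Stopping early forces $A\ge\epsilon c\ln n-O(1)$. If instead the retained users have $k$ or more packets at the end, then $B\ge(\epsilon c-o(1))\ln n$. By Markov's inequality, each event has probability $O(1/\ln n)$. Hence $P(U>J\ell)\to1$ and $\limsup_n\eta(n,k)\le R/(1-\epsilon)$. Let $\epsilon\to0$.

Now let $k=o(\ln n)$. After $r$ blocks of size $k$, every user has received at least $rk$ packets, so $\eta(n,k)\le\eta(n,rk)$. Taking $r=\lceil c\ln n/k\rceil$ gives
\[
\limsup_n\eta(n,k)\le R_+(c)\le\max\{g,\ c(1-g)\ln(1/p_+)\}.
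\]
Let $c\to0$.

For common success, clearly $\eta(n,k)\ge g$. Also, conditioning on the type of slot and applying Jensen's inequality in (\ref{eq:step}) gives $-\E f(\Theta)\ge\psi_+(\theta)$. The proof of (a) then yields $\eta(n,k)\ge R_+(k/\ln n)$.

{\it Proof of $(c)$:} All limits lie in the interval by (a) and (b). By Wald's identity, the throughput of common outage is $q/q_-$ times that of independent channels with success probability $q_-$. Applying (a) and (b) to those channels, with correlation zero, shows that it tends to $R_-(c)$. Finally, any mixture of the two one-slot laws has correlation $\rho$. For fixed $n$ and $k$, the throughput is continuous in the mixing weight, since $P(U>t)$ is a polynomial in that weight and is bounded by $n\pi(t)$. Every intermediate limit is therefore attained.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
We have studied RLNC broadcast over memoryless erasure channels with a common fixed erasure probability and dependence across users. When $k\ge2$, correlations of $o(1/\ln n)$ preserve the asymptotic delay distribution of independent channels. Uniformly vanishing correlations preserve the limiting throughput. A fixed common correlation $\rho\in[0,1)$ confines the limiting throughput at $k\sim c\ln n$ to an explicit interval, whose ends are attained by common outage and common success. Our delay results come without a rate of convergence, and we have not treated channels that are correlated both in time and across users.

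\end{document}
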